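\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ \ }
\begin{document}

\begin{center}
{\LARGE Sharp Bounds for the Number of Solution Components of Generalized Support Vector Machines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textit{Abstract:}\ \ In this paper, we determine how badly uniqueness can fail for the generalized support vector machine when strict monotonicity is weakened to monotonicity. For monotone Lipschitz derivatives, the solution set can be a half-line times any compact subset of $\R^{n-1}$. For monotone affine operators and $l\ge 2n$ training points in $\R^n$, $n\ge3$, the largest number of connected components is $(\Theta(l/n))^{\lfloor n/2\rfloor}$. One fixed pair of linear fractional criteria gives the lower bound. We also find, up to a constant power and for all values of the parameters, the largest number of components for monotone affine vector variational inequalities in dimension at least three. The earlier lower bounds were linear.

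\noindent\hrulefill

\section{Support Vector Machine}

The support vector machine (SVM) \cite{CV} selects the separating hyperplane of largest margin, and there is exactly one such hyperplane. Qi, Silvestrov and Nazir \cite{QSN} introduced a generalized support vector machine (GSVM) with a vector-valued objective $G:\R^n\to\R^n_+$. They studied it through the inequality $\ip{\eta G'(w)}{v-w}\ge0$, where $\eta$ is a positive vector. Their Theorem 2.9 asserts uniqueness for strictly monotone $G'$, and their Theorem 2.10 adds existence for strongly monotone Lipschitz $G'$. Their Examples 2.11--2.14, however, are presented with $G'$ only monotone and Lipschitz. We ask how much of the theory survives under this weaker hypothesis.

When the components of $G$ differ, the solution moves with $\eta$. The natural substitute for uniqueness is then connectedness of the set of all solutions, and the problem is a vector variational inequality in the sense of Giannessi \cite{Gi}. Lee, Kim, Lee and Yen \cite{LKLY} proved connectedness in the strongly monotone Lipschitz case. Yen and Yao \cite[Question 2]{YY} asked about the largest number of components for monotone affine operators. For $m$ operators, $d$ variables and $p$ linear constraints, Hieu \cite[Section 4]{H1} gives the lower bound $\lfloor d/2\rfloor+p+1$, valid for $p\le d/2$, and the upper bound $2\cdot3^{2m+2d+3p+1}$. Hoa, Phuong and Yen \cite{HPY} found problems with $m$ linear fractional criteria and $m$ components. Whether such a problem can have more than $m$ components is recorded as unresolved in \cite[Remark 3.3]{H1}. Recently, Hieu \cite{H3} proved that the weak solution set is connected for convex polynomial criteria, and left the general convex case open (\cite[Remark 18]{H3}; see also \cite[Question 5.1]{H2}).

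In this paper, we first show that monotone Lipschitz derivatives allow any number of components, on every separable training set (Theorem 2.4). This answers the last question in the negative. Our main result concerns monotone affine operators and their positive multiples, a class that contains the operator $w/\|w\|$ of \cite{QSN}. For $l\ge 2n$ training points in $\R^n$, $n\ge3$, the largest number of components lies between
\[
(1+\lfloor l/n\rfloor)^{\lfloor n/2\rfloor}\qquad\text{and}\qquad (c\,l/n)^{\lfloor n/2\rfloor},
\]
where $c$ is an absolute constant (Theorem 2.12). The lower bound uses two linear fractional criteria, so the number of criteria does not bound the number of components of such problems. For arbitrary polyhedra, we show that the logarithm of the largest number of components has order $\log\binom{m+d}{m}+d\log(1+p/d)$, and we find the exact degrees of growth in $p$ and in $d$ (Theorem 2.13).

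We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $\Delta=\{\eta\in\R^m_+:\sum_i\eta_i=1\}$. A component of a set is a connected component, and faces of polyhedra are nonempty. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A semialgebraic set has finitely many components \cite{BPR}, so each of them is relatively open and closed.

\bigskip\noindent{\Large Linear Classifiers}

\head{Definition 1.1.} A training set consists of points $x_1,\dots,x_l\in\R^n$ with labels $y_j\in\{-1,1\}$, both labels occurring. Its \emph{margin set} is
\[
K=\{w\in\R^n:\ \text{for some } b\in\R,\ \ y_j(\ip{w}{x_j}+b)\ge1\text{ for all }j\}.
\]
All training sets are assumed separable, that is, $K\neq\emptyset$. Eliminating $b$ gives
\begin{equation}
K=\{w:\ \ip{w}{x_i-x_j}\ge2\text{ whenever }y_i=1,\ y_j=-1\}.\tag{1.1}
\end{equation}
The SVM minimizes $\|w\|$ over this unbounded polyhedron.

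\section{Generalized Support Vector Machines}

\head{Definition 2.1.} Let $P\subseteq\R^d$ be a nonempty polyhedron and let $F_1,\dots,F_m:P\to\R^d$. For $\eta\in\Delta$ put $F_\eta=\sum_i\eta_iF_i$, and let $S_\eta$ be the set of $w\in P$ such that
\begin{equation}
\ip{F_\eta(w)}{v-w}\ge0\quad\text{for all }v\in P.\tag{2.1}
\end{equation}
The \emph{solution set} $S$ is the union of the $S_\eta$ over the $\eta\in\Delta$ with all entries positive. The \emph{weak solution set} $S^{\rm w}$ is the union over all $\eta\in\Delta$. The GSVM is the case $P=K$, and an objective $G=(G_1,\dots,G_m)$ gives the operators $F_i=G_i'$.

\medskip
In \cite[(2.5)]{QSN} one has $m=n$, and $\eta$ is a vector of margin slacks, of which the proofs use only the positivity. We therefore allow every positive weight. The inequality is printed there with $v$ ranging over $\R^n$, but $v$ must range over $K$ if it is to express minimization under the margin constraints. Theorems 2.4 and 2.13 cover $P=\R^n$ as well.

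The sets $S$ and $S^{\rm w}$ are the Pareto and weak Pareto solution sets of the vector variational inequality \cite[Theorem 2.1]{H1}. If the $G_i$ are linear fractional with positive denominators, they are the sets of efficient and weakly efficient points of $G$ on $P$ \cite{YP}. If the $G_i$ are convex, then $S_\eta$ is the set of minimizers of $G_\eta=\sum_i\eta_iG_i$ on $P$, and $S^{\rm w}$ is the set of weakly efficient points.

Recall that $F$ is \emph{monotone} if $\ip{F(v)-F(w)}{v-w}\ge0$ for all $v,w$, and \emph{strictly monotone} if the inequality is strict for $v\ne w$.

\head{Example 2.2.} For $G(w)=(\|w\|,\dots,\|w\|)$, the objective used in \cite{QSN}, every $F_\eta$ equals $w/\|w\|$. Then (2.1) says that $w$ is the projection of the origin onto $K$. So $S$ is one point, the SVM solution. $\square$

\medskip
A standard argument gives the form that uniqueness takes when the criteria differ.

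\head{Proposition 2.3.} If $G_1,\dots,G_m$ are differentiable on $\R^d$ with strictly monotone derivatives, then $S$ and $S^{\rm w}$ are each empty or path connected.

\head{Proof.} Every $G_\eta$ is strictly convex. Suppose that $G_{\eta^0}$ and $G_{\eta^1}$ attain their minima on $P$. The minimizers are unique, so both functions have bounded sublevel sets in $P$. Fix $w_0\in P$ and let $\beta=\max\{G_{\eta^0}(w_0),G_{\eta^1}(w_0)\}$. For $\eta\in[\eta^0,\eta^1]$, the set $\{w\in P:G_\eta(w)\le\beta\}$ is nonempty and lies in the compact set $\{w\in P:\min(G_{\eta^0},G_{\eta^1})(w)\le\beta\}$. Hence $G_\eta$ has a unique minimizer, and it is continuous in $\eta\in[\eta^0,\eta^1]$. $\square$

\head{Theorem 2.4.} Let $n\ge2$, and let $P$ be $\R^n$ or the margin set of any training set in $\R^n$. For every compact $A\subset\R^{n-1}$ there is $G:\R^n\to\R^n_+$, with every $G_i'$ monotone and Lipschitz on $\R^n$, such that $S=S^{\rm w}$ is homeomorphic to $A\times[0,\infty)$.

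\head{Proof.} Choose orthonormal coordinates $w=(z,x)\in\R\times\R^{n-1}$ with the positive $z$-axis passing through a point of $K$. By (1.1), $K=\{z\ge\zeta(x)\}$ for a continuous function $\zeta$. If $P=\R^n$, use any orthonormal coordinates and put $\zeta=-\infty$.

Let $c_1,\dots,c_n$ be the vertices of a simplex with $A$ in its interior. Choose a $C^2$ function $\varphi:\R^{n-1}\to[0,1]$ with zero set $A$ and $\|\varphi''\|\le\frac12$. A sum of small multiples of bump functions, on countably many balls whose union is the complement of $A$, will do. Taylor's formula gives
\[
0\le\varphi(x-2\varphi'(x))\le\varphi(x)-\|\varphi'(x)\|^2,
\]
so $\|\varphi'\|\le\sqrt\varphi\le1$. Choose a $C^2$ function $f:\R\to(0,2]$ with $f(z)=1/z$ for $z\ge1$ and $|f'|,|f''|\le M$ for some $M$. Define
\[
G_i(z,x)=\|x-c_i\|^2+\varphi(x)f(z)+(M^2+M)\max\{1-z,0\}^2 .
\]
This function is $C^1$ and has bounded Hessian on both sides of $z=1$. Its second derivative in the direction $(\tau,\xi)$ is at least
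\[
\begin{array}{ll}
\frac32\|\xi\|^2-2\|\xi\|\,|\tau|\sqrt{\varphi/z^3}+2\tau^2\varphi/z^3\ge0&\quad\text{if }z>1,\\[4pt]
\|\xi\|^2-2M\|\xi\|\,|\tau|+(2M^2+M)\tau^2\ge0&\quad\text{if }z<1.
\end{array}
\]
Thus $G_i'$ is monotone and Lipschitz.

Put $c_\eta=\sum_i\eta_ic_i$. Up to an additive constant, $G_\eta$ is given by the formula for $G_i$ with $c_\eta$ in place of $c_i$. That expression has infimum $0$ on $P$, as we see by taking $x=c_\eta$ and $z\to\infty$. It vanishes exactly when $x=c_\eta\in A$ and $z\ge1$. Every point of $A$ is $c_\eta$ for a positive $\eta$. Therefore
\[
S=S^{\rm w}=\{(z,x):\ x\in A,\ z\ge\max(1,\zeta(x))\}.\qquad\square
\]

So the solution set may be empty, and for a Cantor set $A$ it has uncountably many components. Finite bounds require a smaller class of operators.

\head{Definition 2.5.} An operator is of \emph{monotone affine type} if it is a positive scalar function times an affine operator that is monotone on $P$. Let $\chi(m,d,p)$ be the largest number of components of $S$ for $m$ such operators on a polyhedron given by at most $p$ inequalities in $\R^d$. Let $\chi_{\rm svm}(m,n,l)$ be the corresponding number for margin sets of at most $l$ training points in $\R^n$.

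\medskip
The positive factors can be absorbed into $\eta$, so deleting them changes neither $S$ nor $S^{\rm w}$. All bounds below are proved for both sets. The class contains $w/\|w\|$, the operators of \cite[Example 2.8]{QSN}, and the derivatives of convex quadratic functions.

Our lower bound uses the following objective on $\{(z,s,u)\in\R^3:z>-1\}$:
\begin{equation}
G(z,s,u)=\Bigl(\frac{u}{z+2},\ 1-\frac{s}{z+1}\Bigr).\tag{2.2}
\end{equation}
After multiplication by $(z+2)^2$ and $(z+1)^2$, its two derivatives become
\begin{equation}
F_1(z,s,u)=(-u,\,0,\,z+2),\qquad F_2(z,s,u)=(s,\,-z-1,\,0).\tag{2.3}
\end{equation}
These operators have skew-symmetric linear parts, so they are monotone and Lipschitz.

\head{Definition 2.6.} For $w=(z,s,u)$ put $\psi_t(w)=u-2ts+t^2z$. Let $N\ge1$ be an integer and $g_j=(1,j/N,j^2/N^2)$. A convex cone $C\subseteq\R^3$ is \emph{$N$-parabolic} if it contains $g_0,\dots,g_N$ and every $w\in C$ satisfies
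\begin{equation}
0\le s\le z,\qquad \psi_t(w)\ge z\,\dist(t,N^{-1}\Z)^2\quad\text{for all }t\in\R.\tag{2.4}
\end{equation}
Both criteria in (2.2) are nonnegative on such a cone.

\head{Proposition 2.7.} Let $C$ be $N$-parabolic. Let $P$ be a polyhedron with $P+C\subseteq P\subseteq C$ that contains a point $w_0$ with $\|w_0\|\le1/(6N^2)$. Then, for the objective (2.2), both $S$ and $S^{\rm w}$ have at least $N$ components.

\head{Proof.} We use the operators (2.3) and parametrize the weights by $t=\eta_2/(2\eta_1)\in[0,\infty]$. For finite $t$, the operator $F_\eta$ is a positive multiple of
\[
F^t(w)=F_1(w)+2tF_2(w)=(2ts-u,\ -2t(z+1),\ z+2).
\]
Expansion gives
\begin{equation}
\ip{F^t(w)}{(1,\sigma,\sigma^2)}=z(\sigma-t)^2-\psi_t(w)+2\sigma(\sigma-t).\tag{2.5}
\end{equation}
Fix $j\in\{1,\dots,N\}$.

\head{Nonexistence for $t=(j+\frac12)/N$:} By (2.4) and (2.5), every $w\in P$ satisfies $\ip{F^t(w)}{g_j}\le-j/N^2<0$. Since $w+g_j\in P$, inequality (2.1) fails.

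\head{Existence for $t=(j-\frac14)/N$:} We first show that $C$ lies in the cone generated by $g_0,\dots,g_N$ and $e_3=(0,0,1)$. If $w\in C$ has $z=0$, then $s=0$ and $u\ge0$. If $z=1$, choose $w'$ on a segment $[g_i,g_{i+1}]$ with the same second coordinate as $w$. For $\theta=(i+\frac12)/N$ we have $\psi_\theta(w')=1/(4N^2)\le\psi_\theta(w)$, so $w-w'$ is a nonnegative multiple of $e_3$.

Let $\bar w=w_0+\lambda g_j\in P$, where $\lambda>0$. For $i\ne j$, the coefficient of $\lambda$ in $\ip{F^t(\bar w)}{g_i}$ is $(i/N-t)^2-(j/N-t)^2>0$, by (2.5). Fix $\lambda$ so large that all these inner products are positive. Since $0<t<1$, we also have
\[
\ip{F^t(\bar w)}{g_j}\ge\frac{j}{2N^2}-\psi_t(w_0)\ge\frac1{2N^2}-\sqrt6\,\|w_0\|>0,
\]
and $\ip{F^t(\bar w)}{e_3}\ge2$. Hence $\ip{F^t(\bar w)}{v}\ge\varepsilon\|v\|$ on $C$ for some $\varepsilon>0$. By monotonicity there is $R>\|\bar w\|$ such that
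\[
\ip{F^t(v)}{v-\bar w}\ge\ip{F^t(\bar w)}{v-\bar w}>0\quad\text{for }v\in P,\ \|v\|=R.
\]
A variational inequality with a continuous operator on a nonempty compact convex set has a solution \cite{HS}. Apply this to $P\cap\{\|v\|\le R\}$. By the last display the solution has norm less than $R$, so it solves (2.1) on $P$.

\head{Separation:} The points $(j+\frac12)/N$, $1\le j<N$, cut $[0,\infty]$ into closed intervals $I_1,\dots,I_N$. Let $X_j$ be the set of solutions with parameter in $I_j$. These sets cover $S^{\rm w}$, and they are closed because the corresponding sets of weights are compact. The parameters for which a given $w$ solves (2.1) form an interval, since (2.1) is linear in $\eta$. This interval contains no cut point, so the $X_j$ are disjoint. Each $X_j$ meets $S$, because $(j-\frac14)/N\in I_j$. $\square$

\medskip
We now need parabolic cones that are projections of cones with few facets. Polytopes with large shadows are well known \cite{AZ}. Shadows inscribed in a parabola were constructed by reflections in \cite{BFMP}, and by deformed products in \cite{BDHM} with a count of the same form as ours. We give a short variant of this folding idea, because we need the last assertion below to turn the inequalities into labelled points.

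\head{Proposition 2.8.} Let $r\ge3$ and $k\ge1$ be integers. There is a cone
\[
\widehat C=\{v\in\R^{2k+1}:\ \ip{a_j}{v}\ge0,\ j=1,\dots,q\},\qquad q\le2k(r-1),
\]
whose inequalities can all hold strictly at once, and whose projection on the first three coordinates is $r^k$-parabolic. If $k=1$, then $q=r+1$. If $k\ge2$, then every $a_j$ has last coordinate $\pm1$, and both signs occur.

\head{Proof.} Put $\Lambda(t)=\dist(rt,2\Z)$ and $\epsilon_j=\Lambda(j/r)\in\{0,1\}$. Let
\[
T_0=\operatorname{conv}\{(j/r,\,j^2/r^2)\}_{j=0}^r,\qquad
T=\operatorname{conv}\{(\epsilon_j,\,j/r,\,j^2/r^2)\}_{j=0}^r .
\]
The polygon $T_0$ has $r+1\le2r-2$ edges. The polytope $T$ has $r+1$ vertices, of which the first four are affinely independent. By Euler's formula it has at most $2r-2$ facets. Let $Q\subset\R^{2k}$ be the set of $(s_1,U_1,\dots,s_k,U_k)$ such that
\[
(s_1,U_1)\in T_0,\qquad(s_{i-1},s_i,U_i)\in T\quad(2\le i\le k).
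\]
The facets of $T_0$ and $T$ describe $Q\subseteq[0,1]^{2k}$ by $q\le2k(r-1)$ inequalities. They can all be made strict by choosing the pairs $(s_i,U_i)$ in turn. Indeed, on the interior of $T$ the first coordinate takes every value in $(0,1)$, and the second stays in $(0,1)$.

Define linear forms by $u_1=U_1$ and $u_i=U_i+(u_{i-1}-s_{i-1})/r^2$. We claim that on $Q$
\begin{equation}
u_i-2ts_i+t^2\ge\dist(t,r^{-i}\Z)^2\quad\text{for all }t\in\R.\tag{2.6}
\end{equation}
For $i=1$, the left side is a convex combination of the numbers $(j/r-t)^2$. For $i\ge2$, put $t'=\Lambda(t)$. Since $\Lambda$ is $r$-Lipschitz and $\epsilon_j^2=\epsilon_j$,
\[
(j/r-t)^2\ge(\epsilon_j-2t'\epsilon_j+t'^2)/r^2 .
\]
Taking convex combinations gives $U_i-2ts_i+t^2\ge(s_{i-1}-2t's_{i-1}+t'^2)/r^2$. Hence, by induction,
\[
u_i-2ts_i+t^2\ge\frac{u_{i-1}-2t's_{i-1}+t'^2}{r^2}\ge\frac{\dist(t',r^{1-i}\Z)^2}{r^2}.
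\]
As $t'$ differs from $\pm rt$ by an integer, this is (2.6).

Next let $s_k\in[0,1]\cap r^{-k}\Z$, and put $s_{i-1}=\Lambda(s_i)$ for $i=k,\dots,2$. Then $s_1\in r^{-1}\Z$, and we take $U_1=s_1^2$. For $i\ge2$, write $rs_i=j+\theta$ with an integer $0\le j<r$ and $\theta\in[0,1]$. The combination of the vertices $j$ and $j+1$ of $T$ with weights $1-\theta$ and $\theta$ is
\[
\bigl(s_{i-1},\ s_i,\ s_i^2+(s_{i-1}-s_{i-1}^2)/r^2\bigr).
\]
Take its last coordinate as $U_i$. This gives a point of $Q$ with $u_i=s_i^2$ for all $i$.

Homogenize the inequalities of $Q$ with a variable $z$. Since $Q$ is bounded with nonempty interior, they define the cone $\widehat C$ generated by $\{1\}\times Q$. We have shown that its image under the three independent forms $(z,s_k,u_k)$ is $r^k$-parabolic. This finishes the case $k=1$.

Let $k\ge2$. We claim that no form $a_j$ equals $\alpha z+\beta s_k+\gamma u_k$. Each $a_j$ involves at most one $U_i$, whereas $u_k$ involves all of them, so $\gamma$ would be $0$. Then $a_j$ would come from a facet of $T$ with constant second coordinate, and there is no such facet. Consequently, the common kernel of $z,s_k,u_k$ contains a vector $v_0$ with $\ip{a_j}{v_0}\ne0$ for all $j$. Choose linear coordinates that begin with $z,s_k,u_k$ and in which $v_0=(0,\dots,0,1)$. Divide each $a_j$ by the absolute value of its last coordinate. If only one sign occurred, then $v_0$ or $-v_0$ would lie in $\widehat C$. This is impossible, since $z>0$ on $\widehat C\setminus\{0\}$. $\square$

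\medskip
For the upper bound we use two counting facts, both obtained by standard methods. The first is a two-degree version of Milnor's critical point argument \cite{Mi}.

\head{Proposition 2.9.} Let $V\subseteq\R^a\times\R^d$ be the common zero set of finitely many functions $h_i(x,y)$ that are affine in $x$ and affine in $y$ separately. Then $V$ has at most $4^a\binom{d+a}{a}$ components.

\head{Proof.} Take points $v_1,\dots,v_B$ in different components and $R>\max_i\|v_i\|$. Put $H=\lambda\sum_ih_i^2+\|x\|^2+\|y\|^2$. As $\lambda$ increases to infinity, the compact sets $Z_\lambda=\{H\le R^2\}$ decrease to a subset of $V$. A decreasing intersection of compact connected sets is connected. So we may fix $\lambda$ for which the $v_i$ lie in different components of $Z_\lambda$.

By Sard's theorem, $H'$ has a regular value $\xi$ with $\|v_i\|^2+2R\|\xi\|<R^2$ for all $i$. On the component containing $v_i$, the minimum of $H-\ip{\xi}{\cdot}$ is then attained where $H<R^2$. Thus the system $H'=\xi$ has at least $B$ nonsingular solutions.

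This system has $a$ equations of bidegree at most $(1,2)$ and $d$ equations of bidegree at most $(2,1)$. By the two-homogeneous B\'ezout theorem \cite{MS}, its number of isolated complex solutions is at most the coefficient of $X^aY^d$ in $(X+2Y)^a(2X+Y)^d$. Hence
\[
B\le\sum_j4^j\binom aj\binom dj\le4^a\binom{d+a}{a}.\qquad\square
\]

\head{Proposition 2.10.} A polytope of dimension $\delta$ with at most $q$ facets has at most $2\cdot3^{\delta}\sum_{i\le\delta/2}\binom qi$ pairs of faces $E\subseteq E'$.

\head{Proof.} We may assume $\delta\ge1$ and work in the affine hull. A small generic parallel displacement of the facets gives a simple polytope whose normal fan refines the original one. By the upper bound theorem \cite{Mc}, its number of vertices is at most
\[
\binom{q-\lceil\delta/2\rceil}{\lfloor\delta/2\rfloor}+\binom{q-\lfloor\delta/2\rfloor-1}{\lceil\delta/2\rceil-1}\le2\sum_{i\le\delta/2}\binom qi .
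\]
Given two nested cones of the original fan, choose nested cones of the refinement that lie in them and have the same respective dimensions. The new pair determines the old one. It lies in a maximal cone of the refinement, and each such cone is simplicial and has $3^\delta$ nested pairs of faces. $\square$

\head{Proposition 2.11.} For all $m,d\ge1$ and $p\ge0$,
\begin{equation}
\chi(m,d,p)\le 2\cdot3^{\min(d,p)}\sum_{i=0}^{\lfloor(d-1)/2\rfloor}\binom{p+1}{i}\ \cdot\sum_{a=0}^{\min(m-1,d)}4^a\binom m{a+1}\binom{d+a}a .\tag{2.7}
\end{equation}

\head{Proof.} We may assume that the $F_i$ are affine. As $\varepsilon\downarrow0$, the weak solution sets of the operators $(1-m\varepsilon)F_i+\varepsilon\sum_jF_j$ increase to $S$. An increasing union of sets with at most $B$ components has at most $B$ components. So it suffices to treat $S^{\rm w}$, and we may assume that it is disconnected. We use a theorem of Yen and Yao \cite{YY} (see also \cite[Theorem 4.1]{H2}): if the weak solution set of monotone affine operators on a polyhedron is disconnected, then all its components are unbounded.

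\head{Reduction to a section:} Let $L$ be the lineality space of $P$ and $P_0=P\cap L^\perp$. Choose a nonzero linear form $\ell$ that is positive on the nonzero recession directions of $P_0$. Let $R$ exceed its values at the vertices of $P_0$.

If $L\ne\{0\}$, put $Y=\R^d$ and $Q=P_0\cap\{\ell\le R\}$. If $L=\{0\}$, put $Y=\{\ell=R\}$ and $Q=P\cap Y$. In the second case $\ell$ is unbounded above on each of the finitely many components of $S^{\rm w}$, and we take $R$ so large that all of them meet $Y$. In both cases it suffices to count the components of
\[
\Gamma=\{(\eta,w):\ \eta\in\Delta,\ w\in S_\eta\cap Y\}.
\]

The polytope $Q$ has at most $p+1$ facets and dimension at most $\min(d-1,p)$. It meets the relative interior of every face $E$ of $P$ that meets $Y$. So $E\mapsto E\cap Q$ maps these faces injectively to faces of $Q$. By Proposition 2.10, the number of pairs $E\subseteq E'$ of faces of $P$ that meet $Y$ is at most the factor preceding the last sum in (2.7).

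\head{Counting:} For a face $E'$ of $P$, let
\[
\mathcal N_{E'}=\{\nu:\ \ip{\nu}{v-w}\ge0\text{ for all }v\in P,\ w\in E'\}.
\]
The faces of this cone are the $\mathcal N_{E''}$ with $E''\supseteq E'$. Consider triples $\tau=(D,E,E')$, where $D$ is a face of $\Delta$ and $E\subseteq E'$ are faces of $P$ that meet $Y$. The closed sets
\[
\Gamma_\tau=\{(\eta,w):\ \eta\in D,\ w\in E\cap Y,\ F_\eta(w)\in\mathcal N_{E'}\}
\]
have union $\Gamma$. Define $V_\tau$ in the same way, with $D$, $E$ and $\mathcal N_{E'}$ replaced by their affine hulls. By Proposition 2.9, $V_\tau$ has at most $4^a\binom{d+a}a$ components, where $a=\dim D$.

Let $X$ be a component of $\Gamma$. Among the triples with $X\cap\Gamma_\tau\ne\emptyset$, choose one that minimizes $\dim D+\dim E+\dim\mathcal N_{E'}$. (This is the usual way of passing from inequalities to equations; compare \cite{BPR}.) By minimality, at every point of $X\cap\Gamma_\tau$ the vectors $\eta$, $w$ and $F_\eta(w)$ lie in the relative interiors of $D$, $E$ and $\mathcal N_{E'}$. Near such a point, $V_\tau$ coincides with $\Gamma_\tau$. Since $X$ is open and closed in $\Gamma$, the set $X\cap\Gamma_\tau$ is open and closed in $V_\tau$. Thus $X$ contains a whole component of $V_\tau$.

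Moreover, $\dim D\le d$. Otherwise we could fix $w$ and move $\eta$ to the relative boundary of $D$ without changing $F_\eta(w)$. This motion stays in $X$ and contradicts minimality.

Different components $X$ are disjoint. So their number is at most the total number of components of the sets $V_\tau$ with $\dim D\le d$. As $\Delta$ has $\binom m{a+1}$ faces of dimension $a$, this gives (2.7). $\square$

\head{Theorem 2.12.} There is an absolute constant $c$ such that, for $n\ge3$, $2\le m\le n$ and $l\ge2n$,
\[
(1+\lfloor l/n\rfloor)^{\lfloor n/2\rfloor}\ \le\ \chi_{\rm svm}(m,n,l)\ \le\ (c\,l/n)^{\lfloor n/2\rfloor}.
\]
The lower bound holds for the two fixed criteria $w_3/(w_1+2)$ and $1-w_2/(w_1+1)$, which are nonnegative on the margin set.

\head{Proof.} Put $k=\lfloor n/2\rfloor$.

\head{Lower bound:} Repeating a criterion does not change the solution sets, so let $m=2$. Apply Proposition 2.8 with $r=1+\lfloor l/n\rfloor\ge3$. Let $\pi$ denote projection on the first three coordinates, and put $C=\pi(\widehat C)$ and $N=r^k$.

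If $k\ge2$, write $a_j=y_j(x_j,1)$ with $x_j\in\R^{2k}$ and $y_j=\pm1$. This is a training set with at most $2k(r-1)\le l$ points, and
\[
K=\{w:\ \text{for some }b,\ \ \ip{a_j}{(w,b)}\ge1\text{ for all }j\}.
\]
If $n$ is odd, append a zero coordinate to every $x_j$, which does not change $\pi(K)$.

If $k=1$, so that $n=3$, take the $a_j$ as positive points and the origin as the only negative point. There are $r+2\le3(r-1)\le l$ points, and $K=\{w:\ip{a_j}{w}\ge2\text{ for all }j\}$.

In both cases $K\ne\emptyset$ by strict feasibility, and the polyhedron $P=\pi(K)$ satisfies $P+C\subseteq P\subseteq C$. Multiplying all training points by $\lambda>0$ replaces $P$ by $P/\lambda$ and preserves these inclusions. For large $\lambda$, Proposition 2.7 applies. The criteria depend only on $\pi(w)$, so $w\in K$ solves (2.1) on $K$ exactly when $\pi(w)$ solves it on $P$. Thus $\pi$ maps each of $S$ and $S^{\rm w}$ onto a set with at least $r^k$ components.

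\head{Upper bound:} The feasible pairs $(w,b)$ form a polyhedron in $\R^{n+1}$ given by at most $l$ inequalities. The operators $(F_i(w),0)$ are of monotone affine type on it, and their solution sets project onto those of the GSVM. Hence $\chi_{\rm svm}(m,n,l)\le\chi(m,n+1,l)$. For $m\le n$, the last sum in (2.7) is at most $4^n2^n4^n$. Therefore
\[
\chi_{\rm svm}(m,n,l)\le6\cdot96^n\bigl(e(l+1)/k\bigr)^k,
\]
and the assertion follows from $n\le3k$. $\square$

\head{Theorem 2.13.} Let $m\ge2$, $d\ge3$ and $p\ge0$.
\begin{enumerate}
\item[(i)] For fixed $m$ and $d$, $\chi(m,d,p)=\Theta(p^{\lfloor(d-1)/2\rfloor})$ as $p\to\infty$. Two linear fractional criteria attain this order.
\item[(ii)] For fixed $m$ and $p$, $\chi(m,d,p)=\Theta(d^{\,m-1})$ as $d\to\infty$.
\item[(iii)] Uniformly in all three parameters,
\[
\log\chi(m,d,p)\asymp\log\binom{m+d}{m}+d\log\Bigl(1+\frac pd\Bigr).
\]
\end{enumerate}

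\head{Proof.} The function $\chi$ is nondecreasing in each argument, since we may repeat operators and add unused variables.

\head{Constructions:} We show that, for integers $k\ge1$,
\begin{align}
\chi(2,\,2k+1,\,2k(r-1))&\ge r^k&&(r\ge3),\tag{2.8}\\
\chi(k+1,\,2kr,\,0)&\ge(r+1)^k&&(r\ge1),\tag{2.9}\\
\chi(kr,\,4k-1,\,0)&\ge r^k&&(r\ge2).\tag{2.10}
\end{align}
For (2.8), use the objective (2.2) on $\widehat C$, and apply Proposition 2.7 to its projection $P=C$ with $w_0=0$.

For the other two, consider a linear system $A(\eta)x=h(\eta)$ whose coefficients are affine in $\eta\in\Delta$. Put
\[
F_\eta(x,y)=\bigl(-A(\eta)^Ty,\ A(\eta)x-h(\eta)\bigr),
\]
with $(x,y)$ unconstrained. This is $\sum_i\eta_iF_i$ for affine operators $F_i$ with skew-symmetric linear parts. The dimension is the number of unknowns plus the number of equations. Since $y=0$ is allowed, the projection of $S_\eta$ on $x$ is the solution set of the system.

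For (2.9), we extend the example of \cite[Theorem 3.2]{H1}, which gives the case $k=1$. Fix $0<\theta_1<\dots<\theta_r<1/k$ and take the system
\[
(\eta_i-\theta_j)x_{ij}=1\qquad(1\le i\le k,\ 1\le j\le r).
\]
No $x_{ij}$ vanishes on $S^{\rm w}$, so the signs of the $x_{ij}$ are constant on each component. The weights $\eta_1,\dots,\eta_k$ can be chosen independently in $(0,1/k)$. Hence $(r+1)^k$ sign patterns occur on $S$.

For (2.10), index the weights as $\eta_{ij}$, with $1\le i\le k$ and $1\le j\le r$, and put $\rho_{ij}=k\eta_{ij}$. Take the $k-1$ equations $\sum_j\rho_{ij}=1$ for $i<k$, together with the $2k$ equations
\[
x_i=\sum_jj\rho_{ij},\qquad x_i\sum_jj\rho_{ij}=\sum_jj^2\rho_{ij}-\frac18\qquad(1\le i\le k).
\]
They say that each row of $\rho$ is a probability distribution on $\{1,\dots,r\}$ with mean $x_i$ and variance $\frac18$. A mean in $\Z+\frac12$ would force a variance of at least $\frac14$. So the integer nearest to $x_i$ is constant on each component of $S^{\rm w}$.

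Now move linearly from the point mass at $j$ towards the uniform distribution, whose variance is at least $\frac14$. Stop when the variance first equals $\frac18$. All probabilities are then positive, and the mean has not reached $j\pm\frac12$. Doing this in every row shows that all $r^k$ vectors of nearest integers occur on $S$.

\head{Orders of growth:} Assertion (i) follows from (2.7) and from (2.8) with $k=\lfloor(d-1)/2\rfloor$. Assertion (ii) follows from (2.7) and from (2.9) with $k=m-1$.

For (iii), put $B=\binom{m+d}m$ and $\mu=\min(m,d)$. Then $B\ge2^\mu$ and $\log B\asymp\mu\log\bigl((m+d)/\mu\bigr)$. The last sum in (2.7) is at most $4^\mu B\binom{m+d+1}m\le B^5$. The factor preceding it is at most $4\cdot6^p$ if $p\le d$, and at most $2(3e(p+1)/d)^d$ if $p>d$. In both cases its logarithm is $\lesssim1+d\log(1+p/d)$. This proves the upper estimate.

If $m\le d$, use (2.9) with $k=\min(m-1,\lfloor d/2\rfloor)$ and $r=\lfloor d/(2k)\rfloor$. Here $k\ge m/3$ and $r+1\ge\max(2,d/(2m))$. If $m>d$, use (2.10) with $k=\lfloor(d+1)/4\rfloor$ and $r=\lfloor m/k\rfloor$. Here $k\ge d/6$ and $r\ge1+m/d$. In both cases $\log B\lesssim\log\chi$, which suffices when $p<4$.

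If $p\ge4$, also use (2.8) with $k=\min(\lfloor(d-1)/2\rfloor,\lfloor p/4\rfloor)$ and $r=1+\lfloor p/(2k)\rfloor$. Then $k\ge\min(d,p)/7$ and $r\ge\max(3,p/d)$, so $d\log(1+p/d)\lesssim\log\chi$. Adding the two estimates completes the proof. $\square$

\head{Example 2.14.} Take the origin of $\R^3$ as the negative class, and $1000$ times the vectors
\[
(0,-1,3),\qquad(2,-9,9),\qquad(2,-5,3),\qquad(0,1,-1)
\]
as the positive class. These vectors are the $a_j$ of Proposition 2.8 for $k=1$ and $r=3$. The margin set contains $w_0=(6,3,2)/500$, and $\|w_0\|=7/500<1/54$. By Proposition 2.7, the two criteria (2.2) have an efficient set with at least three components. So five training points already give more components than criteria. $\square$

\head{Example 2.15.} Take $(1,0)$ as the positive class and $(-1,0)$ as the negative class, so that $K=\{(z,x):z\ge1\}$. Let
\[
G_1(z,x)=x^2+\frac{\sin^2x}{4z},\qquad G_2(z,x)=(x-\pi)^2+\frac{\sin^2x}{4z}.
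\]
The computation in Theorem 2.4, with $\varphi=\frac14\sin^2x$, shows that both criteria are convex on $K$ with Lipschitz derivatives. It also shows that $S^{\rm w}=[1,\infty)\times\{0,\pi\}$. This is an explicit convex problem whose weakly efficient set is disconnected. $\square$

\head{Conclusion.} Strict monotonicity in the theory of the GSVM cannot be relaxed to monotonicity and Lipschitz continuity, even if uniqueness is weakened to finiteness of the number of solution components. For monotone affine operators this number is finite, and its largest value is $(\Theta(l/n))^{\lfloor n/2\rfloor}$ for $l\ge2n$ and $n\ge3$. Without constraints, and with $m=n$ as in \cite{QSN}, it is $2^{\Theta(n)}$. The best constant in the base in Theorem 2.12 and the best constants in Theorem 2.13 are not determined here.

\end{document}
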